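# The Optimal Regret for Policy Search in Systems that Forget at a Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-gradient algorithms subtract the average reward from each reward in order to reduce variance. We ask how quickly they then learn, and whether any other method could learn faster. The system may be partially observed and arbitrarily large. We assume that, for every state and every policy in a smooth, positive, identifiable family of fixed dimension, the expected reward after $k$ steps is within $Kk^{-\beta}$ of its long-term average. Regret is the accumulated shortfall in the long-term average reward of the policies used. When the average reward has a quadratic peak, the minimax regret has exact order $T^{1-\beta}$ for $\beta<1/2$, $\sqrt T\log T$ for $\beta=1/2$, $\sqrt T$ for $1/2<\beta\le1$, and $T^{1/(2\beta)}$ for $\beta>1$. In the last range, a short search followed by gradient ascent with the average reward baseline is optimal among all learners. The same algorithm with a fixed baseline is polynomially worse, and so is every learner that sees only rewards. We also find the exact logarithmic price of an unknown $\beta>1$, and the minimax exponent when no peak is assumed.

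## 1 INTRODUCTION

A policy-gradient learner estimates the gradient of average reward by correlating rewards with a trace of its own recent random choices (Williams, 1992; Marbach and Tsitsiklis, 2001). The GPOMDP algorithm does so without observing the state, and pays with a trade-off: a short trace gives bias, and a long trace gives variance (Baxter and Bartlett, 2001). (Weaver and Tao, 2001) showed that, as the trace grows long, the constant reward baseline of least variance tends to the average reward. They built this baseline into their GARB algorithm. Their argument rests on one property of the system, namely that the expected reward approaches its average from any starting state.

Variance matters because of its effect on learning. We attach a rate $k^{-\beta}$ to this same property, and determine the least regret that any learner can guarantee, for every $\beta>0$. At a quadratic peak, the learner's record of its own actions improves the order of regret precisely when $\beta>1$, and the average reward baseline then extracts the whole improvement. For $1<\beta<3/2$, the unmodified GARB estimator suffices.

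The main step is to show that forgetting forces smoothness. If expected rewards converge at rate $k^{-\beta}$, then their $i$th derivatives in the policy parameters converge at rate $k^{i/2-\beta}$ for every $i<2\beta$. No logarithm is lost, and the state itself need not mix.

The closest earlier analyses assume geometric mixing of the state, or finite episodes. (Bartlett and Baxter, 2002) bound the error of GPOMDP, while (Greensmith et al., 2004; Cheng et al., 2019) optimize baselines and control variates. Regret $\tilde O(\sqrt T)$ is known for policy gradient in ergodic MDPs (Ganesh et al., 2024), and against memoryless policies in POMDPs satisfying rank conditions (Azizzadenesheli et al., 2016). (Kar et al., 2026) prove convergence of policy gradient in non-Markovian systems. (Metelli et al., 2021) show that episodes from one policy can reduce regret by informing the learner about others. We know of no earlier minimax regret for parameterized policies under polynomial forgetting.

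Several ideas come from bandit theory and statistics. The $\sqrt T$ barrier for learning a quadratic from noisy values is in (Shamir, 2013). The rate $T^{1/(2\beta)}$ is $T$ times the optimal *final* error for functions of smoothness $2\beta$ when exploration is free (Polyak and Tsybakov, 1990). Here the policy's own randomness supplies the free exploration. A threshold at $\beta=1/2$ appears for dependent sums in (Peligrad and Utev, 2005), and for finitely many dependent arms in (Zadorozhnyi et al., 2019). Other borrowed techniques are credited where they are used.

## 2 BACKGROUND

### 2.1 THE LEARNING PROBLEM

Fix finite sets $\mathcal Y$ of observations and $\mathcal A$ of actions. A *system* has a countable state space, an initial distribution, transition probabilities $P(x'|x,a)$, an observation map $y$, and a reward function $\rho$ with values in $[0,1]$. We write $Y_t=y(X_t)$ and $R_t=\rho(X_{t+1})$. Noisy observations and rewards are covered by placing the noise in the state.

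The policy function $\mu(a|y,\theta)$ is positive and infinitely differentiable in $\theta\in\Theta=[-1,1]^d$. It is *identifiable* if the map $\theta\mapsto\mu(\cdot|\cdot,\theta)$ is injective and has an injective derivative everywhere.

Put $u_k(\theta,x)=\mathbf E_\theta[\rho(X_k)\mid X_0=x]$. Let $\mathcal F(\beta)$ be the class of systems for which there is a function $\bar r$, necessarily the long-term average reward, such that

$$|u_k(\theta,x)-\bar r(\theta)|\le Kk^{-\beta}\quad\text{for all }k\ge1,\ x,\ \theta. \tag{1}$$

Let $\mathcal Q(\beta)$ consist of those which also have a *quadratic peak*: for some $\theta^*\in[-\frac12,\frac12]^d$,

$$\kappa_1|\theta-\theta^*|^2\le\bar r(\theta^*)-\bar r(\theta)\le\kappa_2|\theta-\theta^*|^2\quad\text{for all }\theta. \tag{2}$$

A *learner* follows a single trajectory. It chooses $\theta_t$ using what it has seen and private randomness, and $A_t$ is then drawn from $\mu(\cdot|Y_t,\theta_t)$. A *reward-only* learner sees just its past rewards, as finite-difference methods do. The regret is

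$$\mathrm{Reg}_T=\mathbf E\sum_{t=1}^T\big(\max\bar r-\bar r(\theta_t)\big).$$

This measures the quality of the policies used. Our lower bounds do not concern the reward actually collected, which a rapidly varying $\theta_t$ can push above $\max\bar r$ by imitating a policy with memory.

Unless stated otherwise, the learner knows $T,\mu,\beta$ and the positive constants $K,\kappa_1,\kappa_2$. All bounds are for large $T$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on $\mu$ (hence on $d$) and on the class, but not on $T$ or the system.

### 2.2 THE GRADIENT ESTIMATOR

Run a fixed $\theta$ for $n$ steps, and let $\zeta_t=\nabla\log\mu(A_t|Y_t,\theta)$. Define

$$Z_s=\sum_{t=\max(1,s-L+1)}^{s}\zeta_t,\qquad B_s=\frac1s\sum_{t=1}^sR_t,\qquad G^L=\frac1n\sum_{s=1}^n(R_s-B_s)Z_s .$$

GARB is the same estimator with the discounted trace $\sum_{t\le s}\gamma^{s-t}\zeta_t$. Its output is therefore the mixture

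$$\sum_{L\ge1}(1-\gamma)\gamma^{L-1}G^L. \tag{3}$$

## 3 THE OPTIMAL REGRET

In the following theorems, **the lower bounds assume that $\mu$ is identifiable. Those for $\mathcal Q$ also assume that $\kappa_1$ is small enough**, given $\mu,K,\kappa_2$ and the exponents. Without some such condition the class can be empty.

**Theorem 1.** *For every $\beta>0$,*

$$\inf_{\text{learners}}\ \sup_{\mathcal Q(\beta)}\ \mathrm{Reg}_T\ \asymp\ \begin{cases}T^{1-\beta},&\beta<1/2,\\ \sqrt T\log T,&\beta=1/2,\\ \sqrt T,&1/2<\beta\le1,\\ T^{1/(2\beta)},&\beta>1.\end{cases}$$

*For $\beta>1$ this order is attained by the algorithm of Figure 1 using $G^L$, and for $1<\beta<3/2$ also using GARB. Among reward-only learners the order is the same for $\beta\le1$, and is $\sqrt T$ for $\beta>1$.*

**Theorem 2.** *Let $\beta>1$. Run Figure 1 using $G^L$, with a constant $b\in[0,1]$ in place of $B_s$. For the best deterministic trace lengths $1\le L_i\le n_i$, its worst-case regret on $\mathcal Q(\beta)$ has order $T^{2/(2\beta+1)}$.*

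Thus for $1<\beta<3/2$, the baseline turns an algorithm which is worse than reward-only search into an optimal one.

**Theorem 3.** *Given $\beta_0>1$, there is one learner, not told $\beta$, whose regret on $\mathcal Q(\beta)$ is*

$$O\big(T^{1/(2\beta)}(\log T)^{1-1/(2\beta)}\big)\quad\text{for every }\beta\ge\beta_0 .$$

*Conversely, let $1<\beta<\beta'$. If a learner has regret $O(T^{p})$ on $\mathcal Q(\beta')$ for some $p<1/(2\beta)$, then its worst-case regret on $\mathcal Q(\beta)$ has at least the displayed order.*

**Theorem 4.** *For every $\beta>0$, the minimax regret on $\mathcal F(\beta)$ is, up to logarithmic factors,*

$$T^{\,1-2\beta/(d+\max(2,4\beta))}.$$

*This is attained by a reward-only learner.*

The rest of this section proves three estimates, valid throughout $\mathcal F(\beta)$ and from any starting state. Section 4 derives the upper bounds, and section 5 the lower bounds.

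### 3.1 FORGETTING IMPLIES SMOOTHNESS

**Lemma 1.** *For each integer $0\le i<2\beta$, the function $\bar r$ is $i$ times continuously differentiable, and*

$$|\nabla^iu_k(\theta,x)-\nabla^i\bar r(\theta)|\lesssim k^{i/2-\beta}.$$

*For each integer $q>2\beta$, we have $|\nabla^qu_k(\theta,x)|\lesssim k^{q/2-\beta}$.*

*Proof.* Let $W_k$ be the product of the first $k$ action probabilities. For a multi-index $\nu$, put $W_k^\nu=\partial^\nu W_k/W_k$. By Leibniz's rule,

$$W_k^\nu-W_{k-1}^\nu=\sum_{0\ne\nu'\le\nu}\binom{\nu}{\nu'}W_{k-1}^{\nu-\nu'}\,\frac{\partial^{\nu'}\mu}{\mu},$$

where the last factor is evaluated at the $k$th action. That factor is bounded and has conditional mean zero. So $W^\nu_k$ is a martingale, and induction on $|\nu|$ gives $\mathbf E|W_k^\nu|^2\lesssim k^{|\nu|}$. Consequently, if $f$ is a bounded function of $k$ steps which does not involve $\theta$, then

$$|\nabla^i\mathbf E_\theta f|\lesssim k^{i/2}(\sup f-\inf f),\qquad i\ge1. \tag{4}$$

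Define

$$N_i(k)=\sup_{\theta,x,x'}\ \max_{|\nu|=i}\ |\partial^\nu u_k(\theta,x)-\partial^\nu u_k(\theta,x')|.$$

These numbers are finite, and $N_0(k)\le2Kk^{-\beta}$. Let $P_\theta$ be the state transition operator under $\theta$. For $0\le l\le k$, differentiate $u_{k+l}=P_\theta^lu_k$, and apply (4) whenever a derivative falls on $P_\theta^l$. For $|\nu|=i$ this gives

$$|\partial^\nu u_{k+l}-P_\theta^l\partial^\nu u_k|\le C\sum_{j<i}k^{(i-j)/2}N_j(k). \tag{5}$$

Fix $q>2\beta$. Since $P_\theta^l$ does not increase oscillation,

$$N_q(k+l)\le N_q(k)+C\sum_{j<q}k^{(q-j)/2}N_j(k).$$

Taylor's theorem on cubes of side $h\le1$, together with the equivalence of norms on polynomials of degree less than $q$, gives the interpolation inequality

$$N_j(k)\le C\big(h^{-j}N_0(k)+h^{q-j}N_q(k)\big),\qquad j<q. \tag{6}$$

Taking $h=\eta k^{-1/2}$ with $0<\eta\le1$, we obtain

$$N_q(k+l)\le(1+C\eta)N_q(k)+C_\eta k^{q/2-\beta}.$$

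Choose $\eta$ so that $1+C\eta<2^{q/2-\beta}$. Iteration gives $N_q(k)\lesssim k^{q/2-\beta}$ for powers of two, and one more application gives it for all $k$. Now (6) with $h=k^{-1/2}$ yields $N_j(k)\lesssim k^{j/2-\beta}$ for all $j\le q$.

We also have $|P_\theta^l\partial^\nu u_k-\partial^\nu u_k|\le N_i(k)$ for $|\nu|=i$. Hence (5) implies

$$|\nabla^iu_{k+l}-\nabla^iu_k|\lesssim k^{i/2-\beta},\qquad l\le k,\ i\le q.$$

For $i<2\beta$, sum this bound over $k,2k,4k,\dots$. For $i=q$, sum it over the powers of two up to $k$. ∎

When $\beta>1$, the lemma and (4) give, for every $k$,

$$|\nabla^2\bar r(\theta)-\nabla^2\bar r(\theta')|\lesssim k^{1-\beta}+k^{3/2}|\theta-\theta'|. \tag{7}$$

So the Hessians are equicontinuous over the whole class.

### 3.2 ESTIMATING THE AVERAGE REWARD

Let $\sigma(n)$ equal $n^{-\beta}$, $n^{-1/2}\log(en)$ or $n^{-1/2}$, according as $\beta$ is below, equal to or above $1/2$.

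**Lemma 2.** *If $n$ is a power of two, then $\|B_n-\bar r\|_2\lesssim\sigma(n)$.*

*Proof.* We use the doubling argument of (Peligrad and Utev, 2005). Let $S_n=n(B_n-\bar r)$. Let $v(n)$ and $m(n)$ be the suprema over starting states of $\|S_n\|_2$ and $|\mathbf ES_n|$. Conditioning at time $n+1$ gives $v(2n)^2\le2v(n)^2+2v(n)m(n)$, so that $v(2n)\le\sqrt2\,v(n)+m(n)$. By (1), $m(n)\le K\sum_{k\le n}k^{-\beta}$. Therefore

$$\frac{v(n)}{\sqrt n}\le1+\sum_{2^j<n}2^{-j/2}m(2^j)\lesssim\sum_{2^j\le n}2^{j(1/2-\beta)}\asymp\sqrt n\,\sigma(n).\qquad∎$$

Let $n(\epsilon)$ be the least power of two for which the lemma guarantees an error of at most $\epsilon/2$. A run of this length is accurate to $\epsilon$ with conditional probability at least $3/4$. The median of $m$ successive runs is then accurate to $\epsilon$ with probability at least $1-e^{-m/8}$.

### 3.3 ESTIMATING THE GRADIENT

**Lemma 3.** *Let $\beta>1$. For $1\le L\le n$,*

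$$\|G^L-\nabla\bar r\|_2\le C_0\sqrt{L/n}+CL^{1/2-\beta},$$

*where one $C_0$ serves for all $\beta\ge\beta_0>1$. The bound also holds with $\bar r$ in place of $B_s$. With a constant $b\in[0,1]$ in place of $B_s$, it holds after adding $CL/\sqrt n$.*

*Proof.* First use the baseline $\bar r$. The function $V(x)=\sum_{k\ge1}(u_k(\theta,x)-\bar r)$ is bounded. The variable $D_s=R_s-\bar r+V(X_{s+1})-V(X_s)$ has mean zero given the full history $\mathcal H_s=(X_1,A_1,\dots,X_s)$. We have

$$(R_s-\bar r)Z_s=D_s(Z_s-\zeta_s)+D_s\zeta_s+\big(V(X_s)-V(X_{s+1})\big)Z_s.$$

Note that $\|Z_s\|_4\lesssim\sqrt L$ and $|Z_s-Z_{s-1}|\le C$. Sum the identity over an interval of at most $L$ steps. The first terms are orthogonal, the second are bounded, and the third can be summed by parts. Each of the three sums has $L^2$ norm $O(L)$.

Divide the run into blocks of length $L$, the last possibly shorter, and let $\Phi_j$ be the sum over block $j$. For $s\ge L$, the likelihood-ratio identity and Lemma 1 give

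$$\mathbf E[(R_s-\bar r)Z_s\mid\mathcal H_{s-L+1}]=\nabla u_L(\theta,X_{s-L+1})=\nabla\bar r+O(L^{1/2-\beta}).$$

For $j\ge2$, subtract from $\Phi_j$ its conditional mean at the start of block $j-1$. The remainders with $j$ of equal parity are orthogonal, so the total of all remainders has norm $O(L\sqrt{n/L})$. The first block contributes an error $O(L)$. Dividing by $n$ proves the bound. The constant $C_0$ involves only bounds on $\zeta$, $V$ and $\nabla\bar r$, and these hold uniformly on $\mathcal F(\beta_0)\supseteq\mathcal F(\beta)$.

The martingale decomposition also gives $\|B_s-\bar r\|_4\lesssim s^{-1/2}$. So using $B_s$ changes the estimate by at most

$$\frac1n\sum_{s\le n}\|B_s-\bar r\|_4\|Z_s\|_4\lesssim\sqrt{L/n}.$$

Using $b$ instead changes it by $(\bar r-b)\bar Z$, where

$$\bar Z=\frac1n\sum_{t\le n}\min(L,n-t+1)\,\zeta_t, \tag{8}$$

and $\|\bar Z\|_2\lesssim L/\sqrt n$. ∎

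For $L>n$ we have $G^L=G^n$, so the first bound persists up to a constant. Put $\ell=1/(1-\gamma)$. When $1<\beta<3/2$, averaging over (3) shows that GARB has error $O(\sqrt{\ell/n}+\ell^{1/2-\beta})$.

## 4 ALGORITHMS

### 4.1 GRADIENT ASCENT

---

Batch Ascent with an Average Reward Baseline.

Given:
- A system, a policy function $\mu$, and a horizon $T$.

Algorithm parameters:
- $\alpha=1/(3\kappa_2)$: the step size. Put $\lambda=\alpha\kappa_1$.
- $n_i=\lceil(1+\lambda)^i\log^2T\rceil$: the batch lengths.
- $L_i=\lceil n_i^{1/(2\beta)}\rceil$: the trace lengths.

Steps:

1. Run each point of a grid in $\Theta$ of spacing $\log^{-2}T$ for $\lceil\log^{10}T\rceil$ steps. Let $\theta^{(0)}$ be the point with the largest mean reward.
2. Let $\Pi$ be projection onto the ball of radius $1/\log T$ about $\theta^{(0)}$, intersected with $\Theta$.
3. For $i=0,1,\dots$, until time $T$:

   (a) Run $\theta^{(i)}$ for $n_i$ steps.

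   (b) Let $G_i$ be $G^{L_i}$, or the output of GARB with $\gamma=1-1/L_i$.

   (c) Set $\theta^{(i+1)}=\Pi(\theta^{(i)}+\alpha G_i)$.

---

Figure 1: An optimal learner on $\mathcal Q(\beta)$ for $\beta>1$. The GARB option is for $\beta<3/2$.

Step 1 takes polylogarithmic time. By Azuma's inequality for $\sum D_s$, all its means are accurate to $\log^{-4}T$, except with probability $O(1/T)$. The exception costs $O(1)$ regret, so we condition on success.

By (2), $|\theta^{(0)}-\theta^*|\lesssim\log^{-2}T$. By (2) and (7), the eigenvalues of $-\nabla^2\bar r$ lie in $[\kappa_1,3\kappa_2]$ throughout the ball. Hence

$$|\theta^{(i+1)}-\theta^*|\le(1-\lambda)|\theta^{(i)}-\theta^*|+\alpha|G_i-\nabla\bar r(\theta^{(i)})|.$$

Suppose that the gradient errors have $L^2$ norm at most $En_i^{-\tau}$, where $0<\tau<1/2$. Since $(1-\lambda)(1+\lambda)<1$, iteration gives $\|\theta^{(i)}-\theta^*\|_2\lesssim(1-\lambda)^i+En_i^{-\tau}$. Squaring, multiplying by $n_i$ and summing,

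$$\mathrm{Reg}_T\lesssim E^2T^{1-2\tau}+(\log T)^C. \tag{9}$$

Lemma 3 supplies $E=O(1)$ and $\tau=\frac12-\frac1{4\beta}$. This proves the upper bound of Theorem 1 for $\beta>1$. Because $V$ is bounded and the policy changes only polylogarithmically often, the same bound holds for the expected shortfall in collected reward.

With a fixed baseline, take $L_i=\lceil n_i^{1/(2\beta+1)}\rceil$. Then $\tau=\frac12-\frac1{2\beta+1}$, which proves the upper bound of Theorem 2.

### 4.2 CHOOSING THE TRACE LENGTH

For Theorem 3 we use the rule of (Lepski, 1990). Split a batch of length $n$ into $\lceil24\log T\rceil$ runs of equal length $n'$, ignoring any remainder. For each power of two $L\le n'$, let $\tilde G^L$ be the coordinatewise median of their estimates. By Lemma 3, except with probability $O(1/T)$,

$$|\tilde G^L-\nabla\bar r|\le C_1\sqrt{L/n'}+CL^{1/2-\beta}$$

for all such $L$ and all batches, where $C_1=2\sqrt d\,C_0$ is known.

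Use the least $L$ such that $|\tilde G^L-\tilde G^{L'}|\le4C_1\sqrt{L'/n'}$ for every candidate $L'\ge L$. Let $L^*\asymp(n')^{1/(2\beta)}$ be the least candidate at which the first error term dominates the second. Then $L^*$ passes the test. So the selected length is at most $L^*$, and its estimate has error at most $6C_1\sqrt{L^*/n'}$.

On this event the derivation of (9) applies pathwise, with $\tau=\frac12-\frac1{4\beta}$ and $E\asymp(\log T)^\tau$. This proves the upper bound of Theorem 3.

### 4.3 REWARD-ONLY SEARCH FOR A PEAK

We show that regret $O(T\sigma(T))$ is attainable on $\mathcal Q(\beta)$ for every $\beta$. This gives the remaining upper bounds of Theorem 1.

Let $\delta_i=2^{-i}\sqrt d$, and let $I$ be the first index with $\delta_I^2\le\sigma(T)$. Fix $\eta$ with $(\kappa_2+2)\eta^2\le\kappa_1/4$. Begin with centre $0$. At stage $i<I$, take an $\eta\delta_i$-net, of bounded size, of the points of $\Theta$ within $\delta_i$ of the centre. Using medians of $O(I-i)$ runs, estimate all its values to accuracy $\eta^2\delta_i^2$, with total failure probability at most $8^{-(I-i)}$. The best point becomes the new centre. After the last stage, stay at the centre.

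If the old centre is within $\delta_i$ of $\theta^*$ and the stage succeeds, then (2) puts the new centre within $\delta_{i+1}$.

In each of the three cases defining $\sigma$, we have $n(\epsilon)\lesssim T\sigma(T)^2/\epsilon^2$ for $\sigma(T)\lesssim\epsilon\lesssim1$. So, if no earlier stage has failed, stage $i$ costs

$$O\big((I-i)\,n(\eta^2\delta_i^2)\,\delta_i^2\big)=O\big((I-i)\,4^{-(I-i)}\,T\sigma(T)\big).$$

If the first failure is at stage $i$, all later points lie within $3\delta_i$ of $\theta^*$. The expected cost of this event is $O(8^{-(I-i)}T\delta_i^2)=O(2^{-(I-i)}T\sigma(T))$. Both bounds sum over $i$ to $O(T\sigma(T))$, which also bounds the cost of staying at a successful final centre.

### 4.4 REWARD-ONLY SEARCH WITHOUT A PEAK

Lemma 1 lets us use local polynomials, as in (Liu et al., 2021), together with the spanners of (Awerbuch and Kleinberg, 2004).

Fix an integer $q>2\beta$ and an integer $k\le T$. Divide $\Theta$ into $O(k^{d/2})$ cubes of side at most $k^{-1/2}$. By (1), Lemma 1 and Taylor's theorem for $u_k$, on each cube $\bar r$ is within $Ck^{-\beta}$ of a polynomial of degree less than $q$. By (1) and (4), a grid of spacing $k^{-\beta-1/2}$ contains a $Ck^{-\beta}$-optimal point. Initially all grid points are active.

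Phase $l=0,1,\dots$ proceeds as follows.

1. In each cube, represent the active points by their vectors of monomials. Choose among these vectors a basis of their span with maximal volume. By Cramer's rule, every active vector is a combination of the $O(1)$ basis vectors with coefficients in $[-1,1]$.
2. Estimate $\bar r$ at the basis points to accuracy $2^{-l}$, using medians of $O(\log T)$ runs. Extend to the other active points by the same combinations. Except with total probability $1/T$, the error is at most $\epsilon_l=C(2^{-l}+k^{-\beta})$.
3. Discard every point whose estimate is more than $2\epsilon_l$ below the best.

The best grid point always survives, and all survivors are $O(\epsilon_l)$-optimal. Once $2^{-l}<k^{-\beta}$, stay at any survivor. Up to logarithmic factors, $n(\epsilon)\lesssim\epsilon^{-\max(2,1/\beta)}$, and so the regret is at most

$$k^{-\beta}\big(k^{d/2+\max(1,2\beta)}+T\big).$$

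Taking $k\asymp T^{2/(d+\max(2,4\beta))}$ proves the upper bound of Theorem 4.

## 5 LOWER BOUNDS

We use a standard two-point inequality, in the asymmetric spirit of (Brown and Low, 1996). Suppose that $M$ and $M'$ satisfy (2), with peaks a distance $\delta$ apart. Let $\mathbf P,\mathbf P'$ be their laws for some collection of variables determining $\theta_1,\dots,\theta_T$, and suppose that $\mathrm{KL}(\mathbf P'\|\mathbf P)\le D$. Then

$$\mathrm{Reg}_T(M')\ge\frac{\kappa_1T\delta^2}{16}\qquad\text{or}\qquad\mathrm{Reg}_T(M)\ge\frac{\kappa_1T\delta^2e^{-2D}}{32}. \tag{10}$$

To see this, let $\mathcal E$ be the event that at least half of the $\theta_t$ are at distance at least $\delta/2$ from the peak of $M$. The loss is at least $\kappa_1T\delta^2/8$ in $M$ on $\mathcal E$, and in $M'$ off $\mathcal E$. If $\mathbf P'(\mathcal E)>1/2$, data processing gives $D\ge\frac12\log(1/\mathbf P(\mathcal E))-\log2$, so that $\mathbf P(\mathcal E)\ge e^{-2D}/4$.

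### 5.1 THE QUADRATIC SYSTEM

Let the observations be independent and uniform. Under a fixed $\theta$, the pairs $O_t=(Y_t,A_t)$ are independent, with some probability vector $p_\theta$. Identifiability gives $|p_\theta-p_{\theta'}|\asymp|\theta-\theta'|$. Write $e(O)$ for the indicator vector of $O$.

Let $\omega_t$ be hidden independent fair bits, with $\omega_0=1$, and put $\chi_t=\omega_t(1-\omega_{t-1})$. The reward $R_t$ is Bernoulli, with probability

$$\rho_0-w\,\chi_t\,\langle e(O_t)-p_0,\ e(O_{t-1})-p_0\rangle. \tag{11}$$

Here $\rho_0\in\{1/3,2/3\}$, and $w>0$ is a small constant. The state stores the finitely many past variables required. The average reward is

$$\bar r_0(\theta)=\rho_0-\frac w4|p_\theta-p_0|^2,$$

and $u_k=\bar r_0$ for $k\ge3$. Taking first $w$ and then $\kappa_1$ small, (1) and (2) hold with room to spare. The Hessian at the peak $0$ is negative definite.

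Consider a reward-only learner. Call this system $M'$, and obtain $M$ by replacing $p_0$ with $p_{\theta'}$, where $|\theta'|=\delta=T^{-1/4}$. Condition on all the $\omega_t$ and on the learner's randomness.

If $\chi_t=1$, then $\chi_{t-1}=0$, so no earlier reward has revealed anything about $O_{t-1}$. The conditional mean of $R_t$ given past rewards is therefore (11) with $p_{\theta_t},p_{\theta_{t-1}}$ in place of the indicator vectors. It differs between the two systems by $O(\delta(|\theta_t|+|\theta_{t-1}|+\delta))$. By the chain rule,

$$\mathrm{KL}(\mathbf P'\|\mathbf P)\lesssim\delta^2\,\mathrm{Reg}_T(M')+T\delta^4.$$

Either $\mathrm{Reg}_T(M')>\sqrt T$, or this divergence is bounded and (10) gives regret $\gtrsim\sqrt T$. This is the argument of (Shamir, 2013), and it proves the reward-only lower bound of Theorem 1 for $\beta>1$.

### 5.2 THE AMPLIFIER

To defeat learners which see everything, we let old actions bias a stream of random signs very slightly. The reward then responds to those signs on many time scales.

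Let $g_t\in[-1,1]$ be a fixed function of $O_{t-2H},\dots,O_{t-H-1}$. At each step, draw a sign $\xi_t=\pm1$ with conditional mean $\epsilon g_t$. Add to the reward probability (11) the quantity

$$w\sum_{j=0}^J2^{-j\beta}\sin\Big(2^{-j/2}\sum_{0\le k<2^j}\xi_{t-k}\Big).$$

For small $w$, the reward probability stays within $1/12$ of $\rho_0$. Call this finite system $M_\epsilon$, and start it from an arbitrary fixed past. Put $\Lambda=\sum_{j\le J}2^{j(1/2-\beta)}$.

**Lemma 4.** *Suppose that $\epsilon2^{J/2}\le c$ and $\epsilon\Lambda\le cH^{-\beta}$, with $c$ and $w$ small. Then $M_\epsilon$ satisfies (1), and its average reward is*

$$\bar r_0(\theta)+\Delta\big(\mathbf E_\theta g+h(\theta)\big),$$

*where $\Delta\asymp\epsilon\Lambda$ and $|\nabla^ih|\lesssim\epsilon^22^JH^{i/2}$ for $i=0,1,2$. For any learner, the divergence between $M_\epsilon$ and $M_0$, in either direction, is at most $\epsilon^2\,\mathbf E\sum_{t\le T}g_t^2$, with the expectation taken under the first argument.*

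*Proof.* Fix $\theta$ and a level $j$. Put $n=2^j$, $\phi=n^{-1/2}$ and $\eta=\epsilon\tan\phi$. Then $\cos^n\phi\asymp1$ and $n\eta\asymp\epsilon\sqrt n\le c$. Given the $O_t$, fresh signs are independent, so the sine at this level has conditional mean

$$\cos^n\phi\ \cdot\ \mathrm{Im}\prod_{0\le k<n}(1+\mathrm i\eta g_{t-k}). \tag{12}$$

Expand the product and take stationary expectations. The linear terms contribute $n\eta\,\mathbf E_\theta g$. A product of $m$ of the $g$'s depends on at most $mH$ independent pairs, so by (4) its expectation has $i$th derivative $O((mH)^{i/2})$. The remaining odd terms therefore have $i$th derivative at most

$$C\sum_{m\ge3}\frac{(n\eta)^m}{m!}(mH)^{i/2}\lesssim(n\eta)^3H^{i/2}.$$

Summing over levels gives the formula for the average reward.

To check (1) at time $k$, divide the levels into two groups.

- Levels with $2^j\ge k/2$ have total amplitude at most a constant, depending only on $\beta$, times $wk^{-\beta}$.
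- Levels with $2^j<k/2$ use only fresh signs. If $k\ge4H$, they have exactly their stationary means. Otherwise, (12) bounds their total mean, from any state, by $O(\epsilon\Lambda)=O(ck^{-\beta})$.

So (1) holds when $w$ and $c$ are small.

Finally, consider the joint law of all variables, hidden or not. Only the conditional law of $\xi_t$ depends on $\epsilon$, and its divergence in either direction is at most $\epsilon^2g_t^2$. ∎

#### 5.2.1 Moving the Peak

Let $z(O)$ be the first coordinate of the score $\zeta$ at $\theta=0$. Under $p_0$ it has mean zero and variance $v>0$. Take

$$g_t=\sin\Big(H^{-1/2}\sum_{k=H+1}^{2H}z(O_{t-k})\Big).$$

Then $\mathbf E_\theta g=\mathrm{Im}\,(\mathbf E_\theta e^{\mathrm iz/\sqrt H})^H$. As $H\to\infty$, its derivative in the first coordinate at $0$ is

$$H\,\mathrm{Im}\Big[\big(\mathbf E_0e^{\mathrm iz/\sqrt H}\big)^{H-1}\,\mathbf E_0\big(ze^{\mathrm iz/\sqrt H}\big)\Big]=\sqrt H\,\big(ve^{-v/2}+o(1)\big).$$

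Suppose that $\epsilon2^{J/2}\le c$ and $\epsilon\Lambda\le cH^{-\max(1,\beta)}$, with $c$ small and $H$ large. By Lemma 4 and (4), the perturbation of $\bar r_0$ has $C^2$ norm $O(\Delta H)=O(c)$. So $M_\epsilon$ still satisfies (2). The perturbation has gradient $O(\Delta\sqrt H)$ everywhere, and of exactly this order at $0$. The peak therefore moves a distance

$$\delta\asymp\epsilon\Lambda\sqrt H. \tag{13}$$

*Lower bound of Theorem 1.* Take $\epsilon=c/\sqrt T$. Take $J=\lfloor\log_2T\rfloor$ if $\beta\le1/2$, and $J=0$ otherwise. Then $\epsilon\Lambda\asymp\sigma(T)$, and we may take $H\asymp\sigma(T)^{-1/\max(1,\beta)}$. The divergence is bounded, so (10) and (13) give regret at least of order

$$T\sigma(T)^2H\asymp\begin{cases}T\sigma(T),&\beta\le1,\\ T^{1/(2\beta)},&\beta>1.\end{cases}\qquad∎$$

*Lower bound of Theorem 3.* Take $J=0$, $\epsilon^2=c'\log T/T$ and $H=\lfloor(c/\epsilon)^{1/\beta}\rfloor$. With $w$ small, $M_0\in\mathcal Q(\beta')$ and $M_\epsilon\in\mathcal Q(\beta)$. By (13),

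$$T\delta^2\asymp T^{1/(2\beta)}(\log T)^{1-1/(2\beta)}.$$

Apply (10) with $M=M_0$, $M'=M_\epsilon$ and $D=c'\log T$. If $2c'<1/(2\beta)-p$, the hypothesis on the learner excludes the second alternative. ∎

#### 5.2.2 The Cost of a Fixed Baseline

*Lower bound of Theorem 2.* Choose $\rho_0$ with $|b-\rho_0|\ge1/6$, so that $|b-\bar r|\ge1/12$. In section 5.2.1, take $J=0$, $H=\lceil C_2T^{1/(2\beta+1)}\rceil$ and $\epsilon=cH^{-\beta}$, where $C_2$ is large. Then $\delta=|\theta^*|\asymp H^{1/2-\beta}$.

Let $i,i+1$ be the last two complete batches, so that $n=n_i\asymp T$. Condition on the past before batch $i$. Suppose that step 1 succeeded and that $|\theta^{(i)}-\theta^*|\le\delta/2$. We claim that $|G_i|\ge c_1\delta$ with probability at least $c_1$, for some constant $c_1>0$.

First suppose that $L_i>H$. The vector (8) is a weighted sum of independent bounded centred vectors. Its second and fourth moments give $\|\bar Z\|_1\asymp\|\bar Z\|_2\asymp L_i/\sqrt n$. By Lemma 3,

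$$\|G_i-(\bar r-b)\bar Z\|_2\lesssim\sqrt{L_i/n}+H^{1/2-\beta}.$$

For large $C_2$ and $T$, this is a small fraction of $L_i/\sqrt n$. Hence $\|G_i\|_1\asymp\|G_i\|_2\gtrsim\delta$.

Now suppose that $L_i\le H$. The trace misses every action on which $g_s$ depends, so only (11) contributes to $\mathbf EG_i$. Each of its lags $0$ and $1$, if included in the trace, contributes $\frac12\nabla\bar r_0(\theta^{(i)})+O(1/n)$. Thus $|\mathbf EG_i|\asymp\delta$. The summands $(R_s-b)Z_s$ are $O(H)$-dependent, with second moments $O(H)$. So $G_i$ has variance $O(H^2/n)=O(\delta^2)$, and $\|G_i\|_1\asymp\|G_i\|_2\asymp\delta$.

In both cases the Paley–Zygmund inequality proves the claim. On the event of the claim, the update either moves by at least $\alpha c_1\delta$, or lands on the boundary of the ball, which is much further away. So, with probability bounded below, one of $\theta^{(i)},\theta^{(i+1)}$ is at distance $\gtrsim\delta$ from $\theta^*$. The regret is $\gtrsim T\delta^2\asymp T^{2/(2\beta+1)}$. ∎

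#### 5.2.3 Hiding the Peak

*Lower bound of Theorem 4.* Delete the inner product from (11), so that $\bar r_0$ is constant. Lemma 4 is unaffected. Choose $N\asymp H^{d/2}$ parameters $\vartheta_1,\dots,\vartheta_N$ whose probability vectors are at least $12/\sqrt H$ apart. Let $\hat p_t$ be the empirical distribution of $O_{t-2H},\dots,O_{t-H-1}$, and define

$$g_t^m=\mathbf 1\{|\hat p_t-p_{\vartheta_m}|\le2/\sqrt H\},\qquad U_m=\{\theta:|p_\theta-p_{\vartheta_m}|<6/\sqrt H\}.$$

Since $\mathbf E_\theta|\hat p_t-p_\theta|^2\le1/H$, the mean $\mathbf E_\theta g^m$ is at least $3/4$ at $\vartheta_m$ and at most $1/16$ outside $U_m$.

Take $\epsilon=cH^{-\max(\beta,1/2)}$. Take $J=\lfloor\log_2H\rfloor$ if $\beta<1/2$, and $J=0$ otherwise. For small $c$, Lemma 4 applies to each $g^m$ with $\Delta\asymp H^{-\beta}$. In the $m$th system, every step outside $U_m$ costs at least $\Delta/2$.

The sets $U_m$ are disjoint, and at most one $g_t^m$ is nonzero at a time. So for some $m$, under $M_0$, both the expected time spent in $U_m$ and $\mathbf E\sum_tg_t^m$ are at most $2T/N$. By Lemma 4 and Pinsker's inequality, the expected time in $U_m$ under the $m$th system is at most

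$$\frac{2T}N+T\sqrt{\epsilon^2T/N}.$$

This is at most $T/2$ when $H$ is a sufficiently large multiple of $T^{2/(d+\max(2,4\beta))}$. The regret is then $\gtrsim TH^{-\beta}$. ∎

## 6 CONCLUSION

The average reward baseline was introduced as the best choice of one constant within one estimator. At a quadratic peak, and with forgetting exponent $\beta>1$, it yields a learner whose order of regret no other method can improve. In the same algorithm, a fixed baseline loses a power of $T$. For $\beta\le1$, and up to logarithms in the worst case without a peak, rewards alone are enough.

We have not optimized the dependence on the number of parameters, and Theorem 4 leaves a logarithmic gap. Our algorithms also hold the policy fixed within batches. Whether the fully on-line OLGARB algorithm of (Weaver and Tao, 2001) attains the same rates under (1) and (2) remains open.
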